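# Irreversible investment in a randomly fluctuating fishery: The optimal policy under a hidden concavity condition

Claude

*Autonomous unpublished manuscript*

## Summary

We add multiplicative Brownian noise to the fishery model of Clark, Clarke and Munro, in which effort is limited by a depreciating fleet that can be enlarged but not sold. We solve the resulting singular control problem under two assumptions. The first is that per capita growth is strictly concave in the logarithm of the biomass, as in the logistic case. The second is an inequality between the data. It holds automatically if the intrinsic growth rate does not exceed the discount rate, which is the range treated without noise by Baumeister and Leitão. For faster growth it holds if effort is expensive enough or capital is cheap enough.

Under these assumptions the optimal policy is unique, and the value function is a classical solution of the Bellman equation. The policy is given by two continuous monotone curves, one for closing the fishery and one for investing. In contrast to the deterministic model, no impulsive investment occurs after the initial time.

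## 1 Introduction

### 1.1 Description of the model

A sole owner manages a fish stock and a fleet. The variables are listed in Table 1.

| Symbol | Meaning |
|---|---|
| $X_t$ | biomass |
| $K_t$ | capital, measured by the effort it can supply |
| $E_t$ | fishing effort; the catch rate is $E_tX_t$ |
| $I_t$ | cumulative investment |
| $W_t$ | Brownian motion describing the environment |

*Table 1: Variables of the model.*

With growth function $F$, noise intensity $\sigma$ and depreciation rate $\gamma$, the dynamics are
$$dX=(F(X)-EX)\,dt+\sigma X\,dW,\qquad dK=-\gamma K\,dt+dI,\qquad 0\le E\le K, \tag{1}$$
with $X_0=x$ and $K_{0-}=k$. Investment is irreversible, so $I$ is nondecreasing. Fish sell at price $p$, a unit of effort costs $c$, a unit of capital costs $r$, and the discount rate is $\delta$. The case $\sigma=0$ is the model of [6].

### 1.2 The optimal control problem

We work on Wiener space with its augmented filtration. A *policy* is a pair $(E,I)$ with the following properties. The process $I$ is adapted, right continuous and nondecreasing, with $I_{0-}=0$ and $\mathbb E\int_{[0,\infty)}e^{-\delta t}dI<\infty$. The process $E$ is progressively measurable with $0\le E\le K$. Put
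$$\langle Z\rangle:=\mathbb E\int_0^\infty e^{-\delta t}Z_t\,dt,\qquad \kappa:=\delta+\gamma,\qquad r':=r\kappa .$$
The problem is
$$P(x,k):\qquad \text{maximize}\quad J:=\langle (pX-c)E\rangle-r\,\mathbb E\int_{[0,\infty)}e^{-\delta t}dI\quad\text{over all policies.}$$
Its value is denoted by $V(x,k)$. Policies that agree up to null sets are identified.

We write $y=\log x$, $Y=\log X$, and
$$f(y):=e^{-y}F(e^y),\qquad \mathcal Lv:=\tfrac{\sigma^2}{2}v_{yy}+\big(f-\tfrac{\sigma^2}{2}\big)v_y .$$
Thus $\mathcal L$ generates the unharvested process $Y^\circ=\log X^\circ$. Throughout we assume:

- **(A1)** $F\in C^1[0,\infty)\cap C^2(0,\infty)$, $F(0)=0$, $a:=F'(0)>0$, and $f''<0$ on $\mathbb R$.
- **(A2)** $p,c,r,\gamma,\delta,\sigma>0$.

Then $f(-\infty)=a$, $f'(-\infty)=0$, $f'<0$ and $f(\infty)=-\infty$. Since $xF''=f'+f''$, the function $F$ is concave, with one positive zero $\bar x$. The laws $F(x)=ax(1-(x/\bar x)^\beta)$, $\beta>0$, satisfy (A1), and $\beta=1$ is the logistic law.

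For $j=0,1,2$ let $\varphi_j$ be the increasing fundamental solution of $\mathcal L\varphi=(\delta-jf')\varphi$; see [3, Ch. II]. If $\tau$ is the time at which $Y^\circ$, started at $y_1<y_2$, reaches $y_2$, then
$$\frac{\varphi_j(y_1)}{\varphi_j(y_2)}=\mathbb E\exp\Big(-\int_0^\tau\big(\delta-jf'(Y^\circ_t)\big)dt\Big). \tag{2}$$
Define
$$\nu_j:=\frac{\varphi_j'}{\varphi_j},\qquad \underline y:=\sup\{y:\nu_2(y)<1\},\qquad \underline x:=e^{\underline y},\qquad q(y):=\frac{pe^y-c}{\varphi_0'(y)},$$
where $\sup\emptyset=-\infty$. The level $\underline x$ depends only on $F$, $\sigma$ and $\delta$. Our last assumption is needed only in Section 5.

- **(A3)** Either $\underline x=0$, or some policy for $P(\underline x,0)$ that never fishes while $X<\underline x$ earns at least $q(\underline y)\varphi_0(\underline y)$.

The number $q(\underline y)\varphi_0(\underline y)$ is the profit from skimming off all biomass above $\underline x$ when capital is free.

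**Remark 1.** By Lemma 16, (A3) holds in each of the following cases.

- (i) $a\le\delta$.
- (ii) $c\ge p\underline x$. For logistic growth it suffices that $\frac{\delta}{a}+\frac{3c}{2p\bar x}\ge1$.
- (iii) $r$ is small enough, the other data being arbitrary and fixed.
- (iv) Growth is logistic, $r'\le c$, and $\sigma$ is small enough.

**Remark 2.** Conditions (V5) and (V6) of [2] require positive derivatives near $0$ for $g(x)=\delta-f'(\log x)$ and for $\psi(x)=px(\delta-F'(x))-cg(x)$. Then $x(\delta-F'(x))$ increases near $0$, which forces $a\le\delta$. Moreover, (V6) says that $f''<0$. So the hypotheses of [2] imply (A1) and (A3) for every $\sigma>0$, once (V6) is imposed on the whole half line. This extension is needed because noise carries the stock beyond $\bar x$.

### 1.3 Earlier approaches

For $\sigma=0$, Clark, Clarke and Munro [6] constructed a feedback policy and a candidate value function. Baumeister and Leitão [2] pointed out gaps in the verification and derived the policy from a maximum principle. They had to assume that the jump curve is a graph over the whole relevant range of stocks. Both constructions follow single trajectories in the phase plane, and this is not possible in the presence of noise.

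Stochastic versions of the model have been studied numerically by Charles [4], by Singh, Weninger and Doyle [14], and by Poudel et al. [12]. We know of no proof of the form of the optimal policy for (1).

Rigorous results are available when one of the two decisions is removed. For harvesting with unlimited or prescribed capacity see [1] and [7]. For irreversible investment under a shock that the investor cannot influence see [13].

The closest works are those of Federico, Ferrari and Schuhmann [8] and of Koch and Vargiolu [9]. There a singularly controlled variable shifts the drift of an Ornstein–Uhlenbeck process. The dynamics are linear, and there is neither depreciation nor a second control, so the equation in the waiting region is an ordinary differential equation. In our problem the dynamics are nonlinear, the equation is parabolic, and the fleet may lie idle.

Several of our tools are borrowed:

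- The integration by parts in (6) is the device behind most rapid approach paths [15].
- The existence proof and the first order conditions follow the pattern of concave investment theory, as in [13].
- As in [8], the marginal value of capital is expressed through the marginal value of the other state.
- The switch functions $z$ and $\lambda$ correspond to those of [2].

The new step is Theorem 4, which makes concave methods available.

### 1.4 Outline of the paper

In Section 2 we tax the effort spent below $\underline x$, and prove that the taxed problem is concave. If $a\le\delta$ there is no tax. Section 3 derives necessary conditions for the taxed problem. Section 4 uses them to construct the two curves and to prove regularity. In Section 5 we show that under (A3) the tax is never paid, which gives the main result, Theorem 14. The appendix contains the dynamic programming principle.

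### 1.5 Interpretation of the main results

Assume (A1)–(A3). Theorem 14 provides a moratorium curve $x=m(k)$ and an investment curve $k=B(x)$. Both are continuous and nondecreasing. For $x,k>0$ the owner acts as follows.

**Case 1:** $x\le m(k)$. The fishery is closed and no capital is bought. Enlarging the fleet never lowers the stock level at which the fishery closes.

**Case 2:** $x>m(k)$ and $k>B(x)$. The whole fleet fishes, and worn capital is not replaced.

**Case 3:** $k=B(x)$. The whole fleet fishes, and just enough is invested to keep $K\ge B(X)$.

**Case 4:** $k<B(x)$. The fleet is raised at once to $B(x)$. This can happen only at time $0$.

Without noise, the boundary of the investment region contains a vertical segment, and the approach to the steady state ends with an impulse along it [2, 6]. With noise this segment is absent. There is also no steady state: if $a>\sigma^2/2$ and investment is profitable at some stock level, then closures and investment both recur forever (Corollary 15).

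We do not determine the optimal policy when (A3) fails. By Remark 1 this requires fast growth, cheap effort and expensive capital at the same time.

## 2 A concave auxiliary problem

Let $\mathcal E$ be the cone of progressively measurable $E\ge0$ with $\langle E\rangle<\infty$. The letter $C$ denotes constants that depend only on the data. The state equation reads
$$dY=\big(f(Y)-\tfrac{\sigma^2}2-E\big)dt+\sigma\,dW .$$
For $Y-\sigma W$ this is an ordinary differential equation with a decreasing right hand side. Hence $Y$ exists globally, increases with $y$, decreases with $E$, and two solutions satisfy
$$|Y_t-\tilde Y_t|\le|y-\tilde y|+\int_0^t|E-\tilde E|\,ds. \tag{3}$$

Since $f(\infty)=-\infty$, Itô's formula for $e^{2y}$ and $e^y$ gives $\sup_t\mathbb E(X^\circ_t)^2<\infty$ and $\langle F^-(X^\circ)\rangle<\infty$. Put $w(y):=e^y+\delta^{-1}\max F$. As $Y\le Y^\circ$, stochastic integrals with integrands bounded by a multiple of $w(Y)$ are martingales. From $\mathcal Lw\le\delta w$ we see that
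$$e^{-\delta t}w(Y_t)+\int_0^te^{-\delta s}E_sX_s\,ds\ \text{ is a supermartingale, so that }\ \langle EX\rangle\le w(y). \tag{4}$$

**Lemma 3.**

- (a) Each $\nu_j$ is nondecreasing with $\nu_j(-\infty)>0$. Moreover $\nu_1\le\nu_2$ and $\varphi_0''=\nu_1\varphi_0'$.
- (b) We have $\underline y<\infty$, and $\underline y=-\infty$ if and only if $a\le\delta$. On $(\underline y,\infty)$ we have $\delta-f-2f'>0$.
- (c) We have $q'>0$ on $(-\infty,\underline y]$.

**Proof:** Ad (a): Start two unharvested paths at different points. By (3), the upper one needs at least as long as the lower one to rise by a given amount. It also sees a rate $\delta-jf'$ that is at least as large. So (2) shows that $\log\varphi_j$ is convex. Formula (2) also gives $\nu_1\le\nu_2$. We have
$$\tfrac{\sigma^2}{2}(\nu_j'+\nu_j^2-\nu_j)+f\nu_j=\delta-jf'. \tag{5}$$
Hence $\nu_j(-\infty)$ is the positive root of $\frac{\sigma^2}2\nu(\nu-1)+a\nu=\delta$.

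The function $\varphi_0'=\nu_0\varphi_0$ is positive, is bounded near $-\infty$, and solves $\mathcal Lv=(\delta-f')v$. By Itô's formula it satisfies (2) with $j=1$, so it is a multiple of $\varphi_1$.

Ad (b): The root above is at least $1$ exactly when $a\le\delta$. If $\nu_2<1$ everywhere, then (5) gives $\frac{\sigma^2}{2}\nu_2'\ge\delta$ for large $y$, which is absurd. The function $\delta-f-2f'$ is strictly increasing. If $\underline y$ is finite, its value there is $\frac{\sigma^2}2\nu_2'(\underline y)\ge0$. Otherwise its limit at $-\infty$ is $\delta-a\ge0$.

Ad (c): We have $\varphi_0'q'=pe^y(1-\nu_1)+c\nu_1$, and $0<\nu_1\le\nu_2\le1$ on this interval. ∎

We now define the tax. Let
$$h(y):=pe^y\quad(y\ge\underline y),\qquad h(y):=p\underline x\,\varphi_2(y)/\varphi_2(\underline y)\quad(y<\underline y).$$
This is the smooth pasting construction of optimal stopping. The function $h$ is $C^1$ and piecewise $C^2$, with $h'/h=\min(\nu_2,1)$. Hence $pe^y\le h\le Cw$ and $0<h'\le h$, and $h$ decays exponentially at $-\infty$. By Lemma 3(b),
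$$S:=(\delta-2f'-\mathcal L)h$$
vanishes below $\underline y$ and is positive above it. We set $S(\underline y)=0$, so that $S$ is lower semicontinuous.

Let $\pi$ be the primitive of $h$ that equals $pe^y$ for $y\ge\underline y$. Then $\pi\le pe^y$, and $\pi_0:=\pi(-\infty)$ is finite and nonpositive. The *auxiliary problem* is $P(x,k)$ with $pX$ replaced by $\pi(Y)$. We denote its payoff by $\hat J$ and its value by $\hat V(y,k)$. Clearly $\hat J\le J$, with equality for policies that never fish below $\underline x$.

Put $\Phi(y):=\int_{-\infty}^y(\pi-\pi_0)$ and $G:=(\mathcal L-\delta)\Phi$. For $E\in\mathcal E$, Itô's formula gives
$$R(y,E):=\langle\Phi'(Y)E\rangle-\Phi(y)=\langle G(Y)\rangle. \tag{6}$$
Here $|G(Y)|\le C(1+X^\circ+F^-(X^\circ))$. By (3) and dominated convergence,
$$R(y_n,E^n)\to R(y,E)\quad\text{if } y_n\to y\ \text{ and }\int_0^T|E^n-E|\,dt\to0\ \text{ a.s. for all }T. \tag{7}$$
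Since $\mathbb E\int e^{-\delta t}dI=\kappa\langle K\rangle-k$, we have
$$\hat J=\Phi(y)+rk+R(y,E)-(c-\pi_0)\langle E\rangle-r'\langle K\rangle. \tag{8}$$

**Theorem 4.** The functional $R$ is strictly concave on $\mathbb R\times\mathcal E$.

For $a\le\delta$ this says that the expected discounted catch minus the initial stock is strictly concave in $(\log x,E)$.

**Proof:** Let $(y^\theta,E^\theta)$, $0\le\theta\le1$, be the segment joining two points, and put $\xi:=E^1-E^0$. Along each path, $\eta:=\partial_\theta Y^\theta$ and $\zeta:=\partial^2_\theta Y^\theta$ solve
$$\dot\eta=f'(Y^\theta)\eta-\xi,\quad\eta_0=y^1-y^0,\qquad\dot\zeta=f'(Y^\theta)\zeta+f''(Y^\theta)\eta^2,\quad\zeta_0=0 .$$
In particular $\zeta\le0$.

Suppose first that $E^0$ and $E^1$ are bounded and vanish after a fixed time. Then $\eta$ is bounded. Along each path,
$$\partial_\theta^2\Big[\int_0^\infty e^{-\delta t}\Phi'(Y^\theta)E^\theta dt-\Phi(y^\theta)\Big]=\int_0^\infty e^{-\delta t}\big(h'E^\theta\eta^2+2h\eta\xi+hE^\theta\zeta\big)dt-h(y^\theta)\eta_0^2,$$
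where $h$ and $h'$ under the integral are evaluated at $Y^\theta$. On the other hand, the process $e^{-\delta t}h(Y^\theta)\eta^2$ has drift
$$e^{-\delta t}\big[(\mathcal Lh-E^\theta h'-\delta h)\eta^2+2h\eta(f'\eta-\xi)\big]=-e^{-\delta t}\big[S\eta^2+h'E^\theta\eta^2+2h\eta\xi\big].$$
Therefore
$$\langle h'E^\theta\eta^2+2h\eta\xi\rangle=h(y^\theta)\eta_0^2-\langle S\eta^2\rangle,$$
and the expectation of the second derivative equals $-\langle S\eta^2+hE^\theta|\zeta|\rangle$. Write $R^\theta:=R(y^\theta,E^\theta)$. Taylor's formula along each path and Fubini's theorem give
$$R^{1/2}-\tfrac12(R^0+R^1)\ \ge\ \tfrac12\int_0^1\min(\theta,1-\theta)\,\big\langle S(Y^\theta)\eta^2+h(Y^\theta)E^\theta|\zeta|\big\rangle\,d\theta. \tag{9}$$

For general efforts, apply (9) to $\min(E^i,n)1_{\{t\le n\}}$. By (3), the processes $Y^\theta$, $\eta$, $\zeta$ converge locally uniformly as $n\to\infty$. So (9) persists, by (7) and Fatou's lemma.

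It remains to show that the right hand side is positive when the endpoints differ. Let $0<\theta<1$.

*i)* Let $\xi\ne0$. On a path where $\xi$ is not a.e. zero, let $t_0:=\inf\{t:\eta_t\neq0\}<\infty$. Then $\xi=0$ a.e. before $t_0$, and $\zeta<0$ after $t_0$. Since $E^\theta\ge\min(\theta,1-\theta)|\xi|$, the second term is positive.

*ii)* Let $\xi=0$ and $y^0\ne y^1$. Then $\eta\ne0$ and $\zeta<0$ for all $t>0$. If $E^\theta\neq0$, the second term is positive. If $E^\theta=0$, the first is, because $Y^\circ$ visits $(\underline y,\infty)$ with positive probability.

Strict midpoint concavity and (7) give the assertion. ∎

**Corollary 5.** For $y\in\mathbb R$ and $k\ge0$ the auxiliary problem has exactly one optimal policy. The function $\hat V-\Phi$ is concave in $(y,k)$ and strictly concave in $y$. The function $\hat V$ is continuous, nondecreasing in both variables, Lipschitz in $k$ with constant $r$, and satisfies $0\le\hat V\le pw$.

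**Proof:** The bounds follow from (4). A policy stays admissible, and earns no less, when $y$ or $k$ is increased. Missing capital can be bought at once, which gives the Lipschitz bound.

Along a maximizing sequence, $\langle E^n\rangle\le\langle K^n\rangle$ is bounded. By Komlós' theorem [10], a bounded sequence in $L^1$ of a finite measure has a subsequence all of whose further subsequences converge a.e. in Cesàro mean. By (8) and Theorem 4 these means are again maximizing. So we may assume that $(E^n,K^n)\to(E,K)$ a.e.

The processes $e^{\gamma t}K^n_t\ge k$ are nondecreasing. Hence $K$ has a right continuous adapted version with the same property, and the $E^n$ are locally bounded along almost every path, uniformly in $n$. By (7), (8) and Fatou's lemma the limit is optimal.

Theorem 4 makes the optimal effort unique. If two capital paths were optimal, their minimum would be admissible and cheaper. Concavity of $\hat V-\Phi$ follows from (8), because the constraints are linear. Strictness follows from Theorem 4 and existence. Continuity follows from concavity in $y$ and the Lipschitz bound. ∎

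## 3 Necessary conditions

In this section and the next, "optimal" refers to the auxiliary problem. We use Lemma 17 of the appendix: the remainder of an optimal policy is optimal for the state reached. The switch functions are
$$z:=\pi-c-\hat V_y,\qquad\lambda:=\hat V_k .$$

**Lemma 6.** We have $\hat V\in C^1(\mathbb R\times(0,\infty))$, $\hat V(\cdot,0)\in C^1(\mathbb R)$ and $0\le\hat V_y\le Cw$. For $k>0$ the optimal process has the following properties.

- (a) $z(Y_t,K_t)\to z(y,k)$ as $t\downarrow0$.
- (b) $Ez(Y,K)=Kz^+(Y,K)$ a.e.
- (c) The process $e^{-\kappa t}\lambda(Y_t,K_t)+\int_0^te^{-\kappa s}z^+(Y_s,K_s)ds$ is a martingale with initial value
$$\lambda(y,k)=\mathbb E\int_0^\infty e^{-\kappa t}z^+(Y_t,K_t)\,dt .$$
- (d) Almost surely, $\lambda(Y_t,K_t)=r$ for $dI$-a.e. $t$.

**Proof:** A concave function is differentiable at any interior point where a differentiable function touches it from below. We obtain such functions by perturbing the optimal policy. All differentiations below are justified by (3) and $\langle w(Y)E\rangle<\infty$.

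Put $D_{s,t}:=\exp\int_s^tf'(Y)$. Varying $y$ with $(E,I)$ fixed gives $\hat V_y(y,k)=\langle D_{0,\cdot}\,h(Y)E\rangle$. This lies in $[0,Cw]$, by (4) and because $\hat V\ge0$ forces $c\langle E\rangle\le pw$. Lemma 17 now yields
$$e^{-\delta s}\hat V_y(Y_s,K_s)=\mathbb E\Big[\int_s^\infty e^{-\delta t}D_{s,t}h(Y_t)E_t\,dt\,\Big|\,\mathcal F_s\Big]. \tag{10}$$

Let $\xi$ be progressively measurable with $e^{\gamma t}\xi_t$ bounded. If $E$ is replaced by $E+\varepsilon\xi$, then $\partial_\varepsilon Y_t=-\int_0^tD_{s,t}\xi_sds$ at $\varepsilon=0$. By Fubini's theorem and (10),
$$\partial_\varepsilon\langle(\pi(Y)-c)E\rangle\big|_{\varepsilon=0}=\langle z(Y,K)\xi\rangle. \tag{11}$$
From now on let $k>0$ and $u:=E/K\in[0,1]$.

Ad (b): The direction $\xi=ke^{-\gamma t}(1_{\{z>0\}}-u)$ is admissible for $0\le\varepsilon\le1$, because $K_t\ge ke^{-\gamma t}$. Hence $\langle e^{-\gamma t}(z^+-uz)\rangle\le0$, and the integrand is nonnegative.

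Ad (c): Replace $k$ by $k+\varepsilon$, keeping $u$ and $I$. This corresponds to $\xi=ue^{-\gamma t}$. By (11) and (b), $\hat V_k$ exists and has the stated form. A concave function with both partial derivatives is $C^1$. Lemma 17 gives the martingale property.

Ad (a): Formula (10) at $s=0$ shows that $\hat V_y(y,K_0)=\hat V_y(y,k)$, and the state is right continuous.

Ad (d): Let $\chi_t:=1_{\{e^{\gamma t}K_t\le n\}}$. Replace $dI$ by $(1+\varepsilon\chi)dI$, $|\varepsilon|<1$, keeping $u$. Then $\xi_t=u_te^{-\gamma t}\int_{[0,t]}e^{\gamma s}\chi\,dI\le ne^{-\gamma t}$. By (11), (b), (c) and optional projection,
$$0=\mathbb E\int_{[0,\infty)}e^{-\delta s}\chi_s\big(\lambda(Y_s,K_s)-r\big)dI_s .$$
Since $\lambda\le r$ and $n$ is arbitrary, (d) follows. ∎

By Corollary 5, $z$ is strictly increasing in $y$, and $\lambda$ is nonincreasing in $k$. We also have
$$z\le pe^y-c,\qquad0\le\lambda\le\min\Big\{r,\frac{pw(y)}k,\ell(y)\Big\},\qquad\ell(y):=\mathbb E\int_0^\infty e^{-\kappa t}(pX^\circ_t-c)^+dt. \tag{12}$$
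By dominated convergence, $\ell(-\infty)=0$.

**Corollary 7.** If $\lambda(y,k)=r$, then $z(y,k)\ge r'$.

**Proof:** Let $\tau$ be the first time at which $z^+(Y_t,K_t)>z^+(y,k)+\varepsilon$, truncated at $1$. By Lemma 6(a), $\tau>0$. Lemma 6(c) and $\lambda\le r$ give
$$r\,\mathbb E(1-e^{-\kappa\tau})\le\kappa^{-1}(z^+(y,k)+\varepsilon)\,\mathbb E(1-e^{-\kappa\tau}).$$
Let $\varepsilon\downarrow0$. ∎

## 4 Exploitation of the necessary conditions

We first show that stock and capital are complements. Two optimal paths need not stay ordered, since the one that invests more may deplete its stock faster. We therefore compare them only for a short time, starting from an extremal pair of states.

**Lemma 8.** The function $\lambda$ is nondecreasing in $y$, and $z$ is nonincreasing in $k\in[0,\infty)$.

**Proof:** Suppose that the first assertion fails. Then for small $\varepsilon>0$ the function
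$$\Psi(y_1,y_2,k):=\lambda(y_1,k)-\lambda(y_2,k)-\varepsilon\big(w(y_2)+1/k\big),\qquad y_1\le y_2,\ k>0,$$
has a supremum $\mu>0$. On $\{\Psi\ge\mu/2\}$ the penalty bounds $y_2$ from above and $k$ from below. By (12), $k$ is also bounded from above and $y_1$ from below. So the supremum is attained at some $(y_1,y_2,k)$. There $y_1<y_2$, and we can choose $r_1$ with $\lambda(y_2,k)<r_1<r$.

Let $(Y^i,K^i)$ be optimal for $(y_i,k)$. Let $\tau$ be the first time, truncated at $1$, at which one of the following occurs:
$$Y^1_t=Y^2_t,\qquad\lambda(Y^2_t,ke^{-\gamma t})\ge r_1,\qquad z^+(Y^1_t,K^1_t)-z^+(Y^2_t,K^2_t)>\kappa\mu/2 .$$
Since $z(y_1,k)<z(y_2,k)$, Lemma 6(a) gives $\tau>0$.

On $[0,\tau]$ we have $\lambda(Y^2,K^2)\le r_1$. By Lemma 6(d), $K^2_\tau=ke^{-\gamma\tau}\le K^1_\tau$. Consequently $\lambda(Y^1_\tau,K^1_\tau)\le\lambda(Y^1_\tau,K^2_\tau)$. By (4),
$$\mathbb E\,e^{-\kappa\tau}\big(w(Y^2_\tau)+1/K^2_\tau\big)\le w(y_2)+1/k .$$
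Subtracting the two martingales of Lemma 6(c), we obtain
$$\mu\le\mathbb E\Big[\tfrac\mu2(1-e^{-\kappa\tau})+e^{-\kappa\tau}\Psi(Y^1_\tau,Y^2_\tau,K^2_\tau)\Big]<\mu ,$$
a contradiction.

It follows that $\hat V(y,k_2)-\hat V(y,k_1)$ is nondecreasing in $y$ for $0\le k_1<k_2$. This is the second assertion. ∎

Define
$$b(y):=\sup\big(\{0\}\cup\{k>0:\lambda(y,k)=r\}\big).$$
By (12) and Lemma 8, $b$ is finite and nondecreasing. It is right continuous because $\lambda$ is continuous. For $k>0$ we have $\lambda(y,k)=r$ if and only if $k\le b(y)$.

**Lemma 9.** For each $k\ge0$ the function $z(\cdot,k)$ has exactly one zero $\alpha(k)$. The function $\alpha$ is nondecreasing, and it is continuous on $(0,\infty)$.

**Proof:** By (12), $z<0$ for $pe^y<c$. Suppose that $z(\cdot,k)<0$ everywhere. By Lemma 8 the same holds for all larger capitals, so we may take $k>0$. The optimal policy for $(y,ke^{\gamma T})$ then does not fish before time $T$. Hence
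$$\hat V(y,ke^{\gamma T})\le pe^{-\delta T}\,\mathbb Ew(Y^\circ_T)\to0\qquad(T\to\infty).$$
Monotonicity in $k$ gives $\hat V\equiv0$. But then $z=\pi-c$ is positive for large $y$, a contradiction. The remaining claims follow from the monotonicity and continuity of $z$. ∎

Next we derive the differential equation. On $\mathbb R\times(0,\infty)$ consider the continuous function
$$\Gamma:=\frac2{\sigma^2}\Big[\delta\hat V-\big(f-\tfrac{\sigma^2}2\big)\hat V_y+\gamma k\lambda-kz^+\Big].$$

**Lemma 10.** Let $k>0$. If $v\in C^2$ touches $\hat V(\cdot,k)$ locally from below at $y$, then $v''(y)\le\Gamma(y,k)$. On the open set $\{k>b(y)\}$ the derivative $\hat V_{yy}$ exists and equals $\Gamma$.

**Proof:** Let $\varepsilon>0$. For $(y_1,k_1)$ near $(y,k)$ with $k_1\le k$ we have
$$\hat V(y_1,k_1)\ge v(y_1)+(\lambda(y,k)+\varepsilon)(k_1-k).$$
Take $I=0$ and $E=uK$ with a constant $u\in\{0,1\}$. Apply Lemma 17 at the exit time from this neighbourhood, truncated at $t$, and apply Dynkin's formula to the right hand side. Divide by $t$, then let $t\downarrow0$ and $\varepsilon\downarrow0$. The result is
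$$\mathcal Lv-\delta v-\gamma k\lambda+ukz\le0\quad\text{at }(y,k).$$
Maximizing over $u$ gives the first claim.

If $k>b(y)$, the optimal policy does not invest in a neighbourhood of $(y,k)$, by Lemma 6(d). For $v$ touching from above, repeat the argument along this policy. Use $-\varepsilon$ in place of $\varepsilon$, the equality in Lemma 17, and $0\le E\le K$. This gives $v''(y)\ge\Gamma(y,k)$.

Subtract a second primitive of $\Gamma(\cdot,k)$ from $\hat V(\cdot,k)$. By the two inequalities the difference is both concave and convex on $\{y:b(y)<k\}$, hence affine. ∎

The following lemma excludes late impulses. It applies the classical boundary point argument of free boundary theory to $\hat V_{kk}$.

**Lemma 11.** The function $b$ is continuous.

**Proof:** Otherwise there are $y_0$ and $k_1,k_2$ with $b(y_0-)<k_1<k_2<b(y_0)$. Let $Q:=(y_0-\varepsilon,y_0)\times(k_1,k_2)$, with right side $\Sigma:=\{y_0\}\times(k_1,k_2)$. In $Q$ we have $\lambda<r$. By Corollary 7 we also have $z>0$ there if $\varepsilon$ is small. Lemma 10 shows that
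$$\gamma k\hat V_k=\mathcal L\hat V-k\hat V_y-\delta\hat V+k(\pi-c)\qquad\text{in }Q .$$
This is a linear, uniformly parabolic equation with time variable $k$. Its coefficients are smooth in $k$ and $C^2$ in $y$.

For $y\ge y_0$ and $k\le k_2$ we have $\hat V(y,k)=\hat V(y,0)+rk$. Since $\hat V\in C^1$, the function $\hat V$ is affine along $\Sigma$ and $\hat V_y$ is constant along $\Sigma$.

We apply the local Schauder estimates at a flat lateral boundary with smooth Dirichlet data [11, Chs. IV, V] to successive difference quotients in $k$. They show that every $\partial_k^n\hat V$ has two continuous derivatives in $y$ on $Q\cup\Sigma$. Put $N:=-\hat V_{kk}\ge0$. Differentiating the equation twice and using Lemma 8, we get
$$\gamma kN_k-\mathcal LN+kN_y+(\delta+2\gamma)N=2\lambda_y\ge0\quad\text{in }Q,\qquad N=N_y=0\quad\text{on }\Sigma .$$

If $N>0$ throughout $Q$, Hopf's boundary point lemma [11, Ch. II] gives $N_y<0$ on $\Sigma$, which is false. So $N$ vanishes at some $(y_3,k_3)\in Q$. By the strong maximum principle, $N=0$ on $Q\cap\{k\le k_3\}$. There $\lambda_y=0$, and so $\lambda$ equals its boundary value $r$. This contradicts $\lambda<r$. ∎

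**Lemma 12.**

- (a) On $\mathbb R\times(0,\infty)$ we have $\hat V_{yy}=\Gamma(y,\max\{k,b(y)\})$, so $\hat V\in C^{2,1}$. The function
$$\mathcal H:=\mathcal L\hat V-\gamma k\hat V_k-\delta\hat V+kz^+$$
is nonpositive, and it vanishes for $k\ge b(y)$.
- (b) For $k>0$ the optimal process satisfies
$$K_t=e^{-\gamma t}\max\Big\{k,\max_{s\le t}e^{\gamma s}b(Y_s)\Big\},\qquad E=K\,1_{\{Y>\alpha(K)\}}\ \text{ a.e.} \tag{13}$$
- (c) The function $b$ is strictly increasing where it is positive.

**Proof:** Ad (a): Integrate the equation of Lemma 10 in $y$ and let the capital decrease to $k$. This shows that $\hat V_{yy}(\cdot,k)=\Gamma(\cdot,k)$ on $\{b\le k\}$, with a one-sided derivative at the endpoint. On the open set $\{b>k\}$ we have $\hat V(\cdot,k)=\hat V(\cdot,0)+rk$. So it suffices to show that $\hat V_{yy}(y,0)=\Gamma(y,b(y))$ when $b(y)>0$.

If $v$ touches $\hat V(\cdot,0)$ from below at $y$, then $v+rk$ touches $\hat V(\cdot,k)$ from below for $0<k<b(y)$. Lemma 10 and $k\uparrow b(y)$ give $v''(y)\le\Gamma(y,b(y))$.

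If $v$ touches from above, then $v+rb(y)$ touches $\hat V(\cdot,b(y))$ from above. Taylor expansion to the left of $y$ gives $v''(y)\ge\Gamma(y,b(y))$. We conclude as in Lemma 10.

Finally, $\mathcal H=\frac{\sigma^2}2(\hat V_{yy}-\Gamma)$, and this is nonpositive by Lemma 10.

Ad (b): If $k<b(y)$, it is optimal to buy $b(y)-k$ at once and continue optimally. By uniqueness, the optimal policy then starts with a jump. The remainder of an optimal policy after time $t$ is optimal and starts without a jump. Hence $K_t\ge b(Y_t)$ a.s. for each $t$, and by right continuity for all $t$ simultaneously. By Lemma 6(d), $e^{\gamma t}K_t$ increases only when $K_t=b(Y_t)$. Skorokhod's lemma gives the first formula. In particular $K$ is continuous on $[0,\infty)$.

In view of Lemma 6(b), it remains to show that $\mathbb P(Y_t=\alpha(K_t))=0$ for $t>0$. On this event $K_t>b(Y_t)$, by Corollary 7. So $K_t=e^{-\gamma(t-s)}K_s$ for some rational $s<t$. For fixed $s$, the point $\alpha(e^{-\gamma(t-s)}K_s)$ is $\mathcal F_s$-measurable. The drift of $Y$ is locally bounded along paths, so by Girsanov's theorem the law of $Y_t$ given $\mathcal F_s$ has no atoms. The claim follows.

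Ad (c): Suppose that $b=k>0$ on an open interval, and start there with capital $k$. Until $Y$ leaves the interval, (13) gives $K=k$ and hence $\lambda=r$. During this time the martingale of Lemma 6(c) is absolutely continuous, hence constant. Thus $z(Y_t,k)=r'$. Since $z$ is strictly increasing in $y$, the path of $Y$ is constant, which is impossible. ∎

## 5 Optimal trajectories

We now remove the tax. Put $\tilde z:=pe^y-c-\hat V_y$. Then $\tilde z\ge z$, with equality for $y\ge\underline y$.

**Lemma 13.** Under (A3) we have $\alpha\ge\underline y$, and $\tilde z(y,k)<0$ for $y<\underline y$. In particular $\tilde z^+=z^+$.

**Proof:** We may assume that $\underline y>-\infty$. Let $y_0:=\alpha(0)$. By Lemma 8, $z(y,k)<0$ for $y<y_0$ and all $k$. By Lemma 6 and Corollary 7, the optimal auxiliary policy started below $y_0$ neither fishes nor invests up to the hitting time $\tau$ of $y_0$. Hence
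$$\hat V(y,k)=\mathbb E\,e^{-\delta\tau}\hat V(y_0,ke^{-\gamma\tau}).$$
Let $k\downarrow0$. By (2), $\hat V(\cdot,0)=A\varphi_0$ on $(-\infty,y_0]$ for some constant $A$.

Waiting is always admissible, so Lemma 17 and (2) show that $\hat V(\cdot,0)/\varphi_0$ is nonincreasing on $\mathbb R$. The policy in (A3) pays no tax. Therefore
$$A\ge\hat V(\underline y,0)/\varphi_0(\underline y)\ge q(\underline y).$$
On the other hand, $z(y_0,0)=0$ gives $A\varphi_0'(y_0)=\pi(y_0)-c\le pe^{y_0}-c$. So $q(y_0)\ge A\ge q(\underline y)$, and Lemma 3(c) yields $y_0\ge\underline y$. For $y<\underline y$, Lemmas 8 and 3(c) now give
$$\hat V_y(y,k)\ge A\varphi_0'(y)>q(y)\varphi_0'(y)=pe^y-c .\qquad∎$$

**Theorem 14.** Assume (A1)–(A3). There are continuous nondecreasing functions $m:(0,\infty)\to(0,\infty)$ and $B:(0,\infty)\to[0,\infty)$ with the following properties.

- (a) For all $x,k>0$, problem $P(x,k)$ has exactly one optimal policy.
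- (b) The optimal process is the unique adapted solution of (1) under the feedback rule
$$E_t=K_t\,1_{\{X_t>m(K_t)\}},\qquad K_t=e^{-\gamma t}\max\Big\{k,\max_{s\le t}e^{\gamma s}B(X_s)\Big\}. \tag{14}$$
In particular, investment has no jump after time $0$.
- (c) The function $B$ is strictly increasing where it is positive, and $B(x)=0$ for $px\le c+r'$. Moreover $m\ge\max\{\underline x,c/p\}$, and $0<k\le B(x)$ implies $x>m(k)$.
- (d) The value function belongs to $C^{2,1}((0,\infty)^2)$ and solves
$$\max\Big\{\tfrac{\sigma^2}2x^2V_{xx}+F(x)V_x-\gamma kV_k-\delta V+k(px-c-xV_x)^+,\ V_k-r\Big\}=0 .$$
It is concave in $k$, and $V_k$ is nondecreasing in $x$. We have $V_k=r$ exactly when $k\le B(x)$, and $px-c>xV_x$ exactly when $x>m(k)$.

**Proof:** Set $m:=e^\alpha$ and $B(x):=b(\log x)$.

Ad (a): Take any policy. Let $\bar\lambda_t$ be the mean of $\lambda(Y_t,\cdot)$ over $[K_{t-},K_t]$, read as $\lambda(Y_t,K_t)$ if there is no jump. By Lemmas 12(a) and 13, Itô's formula gives
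$$\begin{aligned}&e^{-\delta T}\hat V(Y_T,K_T)+\int_0^Te^{-\delta t}(pX-c)E\,dt-r\int_{[0,T]}e^{-\delta t}dI\\&\quad=\hat V(y,k)+M_T-\int_0^Te^{-\delta t}\big[K\tilde z^+-E\tilde z-\mathcal H\big]dt-\int_{[0,T]}e^{-\delta t}(r-\bar\lambda)\,dI .\end{aligned} \tag{15}$$
Here $M$ is a martingale, because $0\le\hat V_y\le Cw$. The last two integrands are nonnegative. Taking expectations and letting $T\to\infty$, we get $J\le\hat V$.

The optimal auxiliary policy has $J\ge\hat J=\hat V$. So it is optimal for $P(x,k)$, and $V(x,k)=\hat V(\log x,k)$.

Conversely, let a policy be optimal for $P(x,k)$. Then (15) gives $E\tilde z=K\tilde z^+$ a.e. By Lemma 13 it does not fish below $\underline x$, so $\hat J=J=\hat V$. Uniqueness now follows from Corollary 5.

Ad (b): By (13) the optimal process solves (14). For any adapted solution of (1) and (14), the last two integrals in (15) vanish. Together with (4) this gives $r\,\mathbb E\int_{[0,T]}e^{-\delta t}dI\le pw(y)$ for all $T$, so the solution defines a policy. Letting $T\to\infty$ shows that this policy is optimal. By (a) it is unique.

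Ad (c): This follows from Lemmas 12(c) and 13, Corollary 7 and (12).

Ad (d): Since $V(x,k)=\hat V(\log x,k)$, this follows from Corollary 5 and Lemmas 8, 9, 12(a) and 13. ∎

**Corollary 15.** Assume (A1)–(A3). Then $B\not\equiv0$ if and only if $\ell(y)>r$ for some $y$. In that case, if also $a>\sigma^2/2$, almost every optimal path has arbitrarily late closures and arbitrarily late investments.

**Proof:** The function $\ell$ is strictly increasing. So $\ell\le r$ implies $\lambda\le\ell<r$, and thus $B\equiv0$.

If $B\equiv0$, then $V(x,k)\le k\ell(y)$, and so $V(x,0)=0$. Buy a fleet of size $\varepsilon$ and use it whenever $pX^\circ>c$. By (3) this earns $\varepsilon(\ell(y)-r)+O(\varepsilon^2)$. Hence $\ell\le r$.

For $a>\sigma^2/2$ the process $Y^\circ$ is recurrent. Since $Y\le Y^\circ$, the stock falls below $c/p$ at arbitrarily late times. If investment ceased, we would have $K_t\to0$ and $\int_0^\infty E\,dt<\infty$. Then $\limsup Y_t=\infty$ by (3), which contradicts $K\ge B(X)$. ∎

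It remains to verify the sufficient conditions stated in the introduction.

**Lemma 16.** Assumption (A3) holds in each of the cases (i)–(iv) of Remark 1.

**Proof:** Case (i) is Lemma 3(b). From now on let $a>\delta$.

Ad (ii): If $c\ge p\underline x$, the zero policy suffices. To bound $\underline x$, let $\rho>0$ have logarithmic derivative $\omega:=\nu_2-1+2f/\sigma^2$. Equation (5) gives
$$\tfrac{\sigma^2}2(\omega'+\nu_2\omega)=\delta-f',\qquad\tfrac{\sigma^2}2\big(e^y\rho\,(\nu_2-1)\big)'=e^y\rho\,(\delta-f-2f').$$
We have $\omega(-\infty)=2\delta/(\sigma^2\nu_2(-\infty))>0$, and $\omega'>0$ at any zero of $\omega$. So $\omega>0$, and $\rho$ increases.

By the second identity, $\int_{-\infty}^{\underline y}e^y\rho\,(\delta-f-2f')\,dy=0$. The last factor changes sign once, from negative to positive. Hence the same integral without $\rho$ is nonpositive. For logistic growth this reads $\underline x\le\frac23(1-\delta/a)\bar x$.

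Ad (iii): By Lemma 3(c) there are $y_1>\underline y$ and $A$ with $q(\underline y)<A<q(y_1)$. Choose $v\in C^2(\mathbb R)$ that equals $A\varphi_0$ up to $y_1$, is constant for large $y$, and satisfies $v'\le pe^y-c-\varepsilon$ on $[y_1,\infty)$ for some $\varepsilon>0$. For large $n$,
$$(\mathcal L-\delta)v+n(pe^y-c-v')\ge0\qquad\text{on }[y_1,\infty).$$
Take $K\equiv n$ and $E=n1_{\{Y>y_1\}}$. The state equation has a strong solution by [16] and localization. By Itô's formula this policy earns at least $A\varphi_0(\underline y)-r'n/\delta$. Since $A$ and $n$ do not depend on $r$, the claim follows.

Ad (iv): Normalize $\bar x=1$ and put $\vartheta:=\delta/a\in(0,1)$. Let $\sigma\downarrow0$. By (2) and the convexity of $\log\varphi_j$, we have $\nu_j\to(\delta-jf')/f$ locally uniformly on $(-\infty,0)$. Hence
$$\underline x\to x_1:=\frac{1-\vartheta}3,\qquad q(\underline y)\varphi_0(\underline y)\to J_1:=\frac{(px_1-c)(1-x_1)}\vartheta .$$
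If $c>px_1$, case (ii) applies for small $\sigma$.

Otherwise fix $x_2\in(x_1,1)$. Wait for the time that the noiseless stock needs to grow from $x_1$ to $x_2$. From then on maintain $K=a(1-x_2)$ and use it whenever $X>\underline x$. The paths converge locally uniformly to the noiseless one, and their second moments are uniformly bounded. So the payoff tends to
$$J_2:=\Big(\frac{x_1(1-x_2)}{x_2(1-x_1)}\Big)^{\vartheta}\,\frac{(px_2-c-r')(1-x_2)}\vartheta .$$
It suffices to achieve $J_2>J_1$.

If $c=px_1$, any $x_2\in(2x_1,1)$ gives $J_2>0=J_1$. If $c<px_1$, take $x_2=2x_1$ and put $t:=(1-\vartheta)/(1+\vartheta)$. Since $r'\le c$,
$$\frac{J_2}{J_1}\ge\Big(2^t\,\frac{3-t}{3+t}\Big)^{1+\vartheta}>1 .$$
The last inequality holds because $\log\frac{3+t}{3-t}$ is strictly convex on $[0,1]$, with end values $0$ and $\log2$. ∎

## 6 Appendix: dynamic programming

The following lemma uses only the results of Section 2. For a policy and a bounded stopping time $\tau$ put
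$$Z_\tau:=\int_0^\tau e^{-\delta t}(\pi(Y)-c)E\,dt-r\int_{[0,\tau]}e^{-\delta t}dI+e^{-\delta\tau}\hat V(Y_\tau,K_\tau).$$

**Lemma 17.** We have $\mathbb EZ_\tau\le\hat V(y,k)$. For the optimal auxiliary policy equality holds. Moreover, given $\mathcal F_\tau$, its remainder $(E_{\tau+\cdot},I_{\tau+\cdot}-I_\tau)$ is a.s. optimal for $(Y_\tau,K_\tau)$.

**Proof:** Given $\mathcal F_\tau$, the process $W_{\tau+\cdot}-W_\tau$ is a Brownian motion. With the past frozen, the remainder is a.s. a policy for the state $(Y_\tau,K_\tau)$; see [5] for this conditioning on Wiener space. Hence $\hat J\le\mathbb EZ_\tau$, with equality exactly when the remainder is a.s. optimal.

For the other inequality, round $(Y_\tau,K_\tau)$ down to a point $(y_n,k_n)$ of the countable grid $2^{-n}\mathbb Z^2$. After $\tau$, use the optimal policy of that grid point. It is admissible from the true state and earns at least $\hat V(y_n,k_n)$. Its expected investment cost is at most $pw(Y_\tau)$, so the concatenation is a policy. Letting $n\to\infty$ and using the continuity and monotonicity of $\hat V$, we obtain $\mathbb EZ_\tau\le\hat V(y,k)$. For the optimal policy both inequalities are equalities. ∎
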